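\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{propos}[equation]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\ls}{\lambda^{\sharp}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\par\noindent\emph{Proof:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Optimal bounds, up to universal constants, for the clan of ancestors of a continuous one-dimensional loss network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The clan of ancestors method samples a loss network on $\R$ when the arrival rate is below a critical value $\lambda_c$. For every length distribution with finite mean $\rho_1$, we determine $\lambda_c$ up to universal constant factors by an explicit recursion. In particular, $\lambda_c\rho_1$ is bounded by a universal constant. When the second moment $\rho_2$ is finite, the best lower bound for $\lambda_c$ in terms of $\rho_1$ and $\rho_2$ has exact order $(1+\nu)2^{-\nu}/\rho_1$, where $\nu=\sqrt{2\log_2(\rho_2/\rho_1^2)}$.
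\end{abstract}

\section{Introduction}

In the continuous loss network of Kelly (1991), calls request intervals of an infinite cable. Their left ends arrive at rate $\lambda$ per unit of length and time. Their lengths have a distribution $\pi$ on $(0,\infty)$ with first two moments $\rho_1<\infty$ and $\rho_2\le\infty$, and their durations are exponential with mean one. All these variables are independent, and a call is refused if it would exceed the capacity somewhere on its interval. Ferrari and Garcia (1998) proved ergodicity for small $\lambda$, under a moment condition, by percolation methods. Ferrari, Fern\'andez and Garcia (2002) gave a perfect simulation algorithm which first collects all earlier attempts that may influence a given call, its \emph{clan of ancestors}. The clans are finite when $\lambda$ is below a critical value $\lambda_c=\lambda_c(\pi)$. Above this value the algorithm fails to stop with positive probability.

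For general $\pi$, the known estimates of $\lambda_c$ come from branching processes. Ferrari et al.\ (2002) obtained $\lambda_c\ge 1/(\rho_2+\rho_1+1)$. Garcia and Mari\'c (2005) report the lower bound $\lambda_c^*$ and improve it to $\lambda_c^{**}$, where
\begin{equation}\label{old}
\lambda_c^*=\frac1{\rho_1+\sqrt{\rho_2}},\qquad
\lambda_c^{**}=\frac4{3\rho_1+\sqrt{\rho_1^2+8\rho_2}},
\end{equation}
by letting the branching process remember two generations. Their simulations, for fixed lengths and Beta distributions, gave $\lambda_c\approx2.82\,\lambda_c^*$. For calls of length one the percolation model is that of the continuum threshold contact process, whose critical value Penrose (1996) placed between $0.7320$ and $3$.

We ask how far (\ref{old}) can be improved, and answer up to constant factors for each $\pi$. Let $U(x)=\min\{u:\pi((0,u])\ge x\}$, $0<x<1$, be the quantile function of $\pi$. For $\mu>0$ put $V=\mu U$ and define, successively for $n=1,2,\dots$,
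\begin{equation}\label{rec}
y_n(x)=2^{-n}+\int_0^x\sum_{k=1}^{n-1}g_k(s)g_{n-k}(s)\,ds,
\qquad g_n=\min\{1,Vy_n\}.
\end{equation}
Call $\mu$ \emph{admissible} if $\sum_ny_n(x)<\infty$ for every $x<1$. Let $\ls$ be the supremum of the admissible values, or zero if there are none. Our main result, Theorem \ref{main}, is that
\begin{equation}\label{res1}
c_1\ls\le\lambda_c\le c_2\ls
\end{equation}
for every $\pi$ with finite mean. Here and below, $c_1,c_2,\dots$ are positive universal constants. In particular, $\lambda_c>0$ if and only if some $\mu$ is admissible.

Without the truncation at $1$, the recursion has threshold $1/\sqrt{\rho_2}$, which is the order of (\ref{old}). The truncation changes this order. Suppose that $\rho_2<\infty$ and put
\[
K=\rho_2/\rho_1^2,\qquad \nu=\sqrt{2\log_2K}.
\]
We prove in Theorem \ref{two} that
\begin{equation}\label{res2}
c_3\,\frac{(1+\nu)2^{-\nu}}{\rho_1}\le\lambda_c\le\frac{c_4}{\rho_1},
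\end{equation}
and for each pair $(\rho_1,\rho_2)$ we construct a distribution that attains the lower bound up to a universal factor. Thus the factor $K^{-1/2}$ implicit in (\ref{old}) can be replaced by $(1+\nu)2^{-\nu}$, which decays more slowly than every power of $K$, and by nothing of larger order. Our constants are poor, and we do not improve the numerical bounds for distributions such as the uniform one.

Comparing a one-dimensional long-range system with a hierarchical one, as we do in Section \ref{sec:up}, is an idea of Dyson (1969). For hierarchical contact processes see Athreya and Swart (2010). Gou\'er\'e (2008) used a multiscale argument to go beyond branching bounds for the Boolean model of balls. A scale of the form $\exp(c\sqrt{\log t})$ appears in the sufficient moment condition of Fontes, Mountford, Ungaretti and Vares (2021) for the renewal contact process. None of these results is used in our proofs. The main difficulty in (\ref{res1}) is that $\pi$ may charge arbitrarily many scales, so a constant factor cannot be lost at each of them.

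\section{Graphical construction and the clan of ancestors}

Each attempted call is represented by a rectangle. Its \emph{basis} is the open interval requested, and its vertical side is its \emph{life}, from birth to death. The rectangles form a stationary Poisson process in $\R\times\R$, the \emph{free process}. Since $\rho_1<\infty$, each bounded set meets finitely many of them almost surely.

A rectangle $R'$ is a \emph{first generation ancestor} of $R$ if their bases intersect, and $R'$ is born before $R$ and is alive when $R$ is born. A \emph{path} is a nonempty sequence $R_1,R_2,\dots$ in which each $R_{i+1}$ is a first generation ancestor of $R_i$. The clan of $R$ consists of the rectangles on paths starting at $R$. There is \emph{backward oriented percolation} if an infinite path exists. By K\"onig's lemma this is equivalent to the existence of an infinite clan. The probability of percolation is nondecreasing in $\lambda$, and we put
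\[
\lambda_c=\sup\{\lambda\ge0:\text{ almost surely there is no percolation}\}.
\]
The capacity plays no role in this definition.

Multiplying all lengths by a constant and dividing the rate by the same constant affects neither percolation nor admissibility. We use this to choose the unit of length. For $j\ge0$, the intervals $B^j_i=[i2^j,(i+1)2^j)$, $i\in\Z$, are called \emph{$j$-blocks}, and the $0$-blocks are called \emph{cells}.

\section{Properties of the recursion}

The recursion has the following informal meaning. Insert the calls in order of increasing length, and think of $\mu y_n(x)$ as the density of places where paths last a time $n$ once a fraction $x$ of the calls is present. A new call finds such a place with probability about $g_n$, and it joins a path in its past to a path in its future.

Sequences are indexed by $n\ge0$, and those defined only for $n\ge1$ are taken to vanish at $0$. We write $*$ for convolution, $\delta$ for its unit, $\|h\|=\sum_nh_n$ and $a\wedge b=\min\{a,b\}$. Inequalities between sequences are termwise. If $h_0=0$, put
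\begin{equation}\label{ren}
\cR_sh=\sum_{k\ge1}s^{k-1}h^{*k},\qquad\text{so that}\qquad
\frac{d}{ds}\cR_sh=\cR_sh*\cR_sh .
\end{equation}

The right side of the equation for $y_n$ increases with $V$ and with $y_1,\dots,y_{n-1}$. By induction on $n$, therefore, $y$ increases with $V$ and lies below any nonnegative sequence of functions satisfying that equation with ``$\ge$''. We refer to this as \emph{comparison}. In particular, all positive values below an admissible one are admissible. Comparison with (\ref{ren}) gives
\begin{equation}\label{lin}
y_n(x)\le2^{-n}\Bigl(1+\int_0^xV^2\Bigr)^{n-1},
\qquad\text{and hence}\qquad \ls\ge1/\sqrt{\rho_2}.
\end{equation}
Another induction on $n$, omitting the last term of the sum for $y_{n+1}$, gives
\begin{equation}\label{half}
y_{n+1}\ge y_n/2\qquad(n\ge1).
\end{equation}

\begin{propos}\label{blow}
If $\mu$ is admissible, then $\|g(x)\|\int_x^1V\le2$ for all $0<x<1$. Consequently $\ls\le3/\rho_1$.
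\end{propos}
\begin{pf}
Each $g_n$ is nondecreasing, and $g_n'\ge V(1-g_n)(g*g)_n$ almost everywhere. The function $\Gamma=\|g\|$ is positive, finite and nondecreasing. Since $g\le1$,
\[
\sum_ng_n(g*g)_n\le\sum_{k<n}g_kg_n\le\Gamma^2/2 .
\]
Thus $\Gamma'\ge\sum_ng_n'\ge V\Gamma^2/2$ almost everywhere. The nondecreasing negative function $-1/\Gamma$ has derivative at least $V/2$, so $1/\Gamma(x)\ge\frac12\int_x^1V$.

Where $V(x)\ge1$ we have $\Gamma(x)\ge\sum_{n\ge1}2^{-n}=1$. Hence $\int_{\{V\ge1\}}V\le2$, and $\mu\rho_1=\int_0^1V\le3$.
\end{pf}

For $j\ge1$ define
\[
x_j=\pi((0,2^{j-1}/\mu]),\qquad b_j=2^{j-1}(x_{j+1}-x_j),\qquad
h^{(j)}=1\wedge2^{j-1}y(x_j).
\]
Then $2^{j-1}<V\le2^j$ on $(x_j,x_{j+1})$, and $\|h^{(j)}\|\ge1$.

\begin{propos}\label{band}
Let $\mu$ be admissible, let $x_j<1$, and write $h=h^{(j)}$. Then $\|h\|\sum_{i\ge j}b_i\le2$, and
\[
2^{j-1}\bigl(y(x_{j+1})-y(x_j)\bigr)\ge\sum_{k\ge2}(b_j/4)^{k-1}h^{*k}.
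\]
\end{propos}
\begin{pf}
We have $h\le g(x)$ for $x>x_j$. The first assertion follows by letting $x\downarrow x_j$ in Proposition \ref{blow}.

For $0\le s\le b_j$ put $Y(s)=2^{j-1}y(x_j+2^{1-j}s)$ and $r(s)=\frac12\cR_{s/4}h$. By (\ref{rec}),
\[
Y(s)-Y(0)\ge\int_0^s(1\wedge Y)*(1\wedge Y).
\]
Since $h^{*k}\le\|h\|^{k-1}$ and $s\|h\|/4\le1/2$, we have $r\le1$. Also $r(0)\le Y(0)$ and $r'=\frac12r*r$. Induction on $n$ gives $r\le1\wedge Y$. Therefore
\[
Y(b_j)-Y(0)\ge\int_0^{b_j}r*r=2\bigl(r(b_j)-r(0)\bigr),
\]
which is the second assertion.
\end{pf}

\section{Dominating the clan of ancestors by the recursion. Lower bound.}\label{sec:low}

Fix an admissible $\mu$, and choose the unit of length so that $\mu=1$. In this section the arrival rate is $\eps=10^{-8}$. The \emph{level} of a rectangle is the least $j\ge0$ such that its length is at most $2^j$. Let $a_j$ be $\eps2^j$ times the probability of level $j$. Thus $a_0\le\eps$, and $a_j=2\eps b_j$ for $j\ge1$.

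Put $S_n=(-n-1,-n]$, and call the sets $B^j_i\times S_n$ \emph{$j$-boxes}. A finite path \emph{leads} from $B\times S$ to $B'\times S'$ if its first rectangle meets $B\times S$, and its last rectangle is born in $S'$ with a basis that meets $B'$. Let $P_j(i,n)$ be the probability that some path with all levels $\le j$ leads from $B_0^j\times S_0$ to $B_i^j\times S_n$. Let $\bar P_j(i,n)$ be the same probability, for the same boxes, with all levels $<j$. For $n\ge0$ define
\[
M_j(n)=\sum_i2^{|i|}P_j(i,n),\qquad
\bar M_j(n)=\sum_i2^{|i|}\bar P_j(i,n).
\]
Put $H_j=\delta+\bar M_j$ and $f_n=e^{-n}$, $n\ge0$. Note that $\bar M_0=0$.

\begin{propos}
For all $j\ge0$,
\begin{align}
\bar M_{j+1}&\le\min\{2M_j,\ 29+M_j/4\},\label{double}\\
M_j&\le\bar M_j+\sum_{m\ge1}(28a_j)^m\,H_j*(f*H_j)^{*m}.\label{chain}
\end{align}
\end{propos}
\begin{pf}
Splitting the initial and final blocks into halves gives
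\[
\bar P_{j+1}(i,n)\le\sum_{l,l'\in\{0,1\}}P_j(2i+l'-l,n).
\]
For fixed $l$, the index $k=2i+l'-l$ runs once through $\Z$. We always have $|k|\ge|i|$, and $|k|\ge|i|+3$ if $|i|\ge4$. Since $\sum_{|i|\le3}2^{|i|}=29$, this proves (\ref{double}).

Consider the level $j$ rectangles which, by themselves, lead from $B_i^j\times S_n$ to $B_{i'}^j\times S_{n+k}$. There are none unless $k\ge0$ and $|i-i'|\le1$. Their left ends lie in $B^j_{i-1}\cup B^j_i$ and their lives last at least $k-1$, so their mean number is at most $2a_je^{1-k}$. The sum over $i'$ with weights $2^{|i-i'|}$ is at most $28a_jf_k$.

Now take a path with maximal level $j$, and let $Q_1,\dots,Q_m$ be its rectangles of that level. Removing them leaves $m+1$ pieces of lower level, possibly empty. To each junction between consecutive rectangles $R,R'$, assign a $j$-box containing a common point of their bases at the birth time of $R$. Then each $Q_l$ and each nonempty piece leads from one box to the next. For an empty piece the two boxes coincide.

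Fix the boxes and $Q_1,\dots,Q_m$. The pieces must be born in the disjoint time intervals delimited by the births of the $Q_l$. The events that such pieces exist are therefore independent, and each has probability at most the corresponding value of $\bar P_j$. Sum over the distinct $Q_l$, using that the factorial moment measures of a Poisson process are powers of its intensity. Then sum over the boxes, using $2^{|i+i'|}\le2^{|i|}2^{|i'|}$. This gives (\ref{chain}).
\end{pf}

Put $\gamma_j=1+\sum_{1\le i<j}b_i$. Proposition \ref{band} gives $\sum_ib_i\le2$, so $\gamma_j\le3$.

\begin{propos}\label{dom}
For every $j\ge1$, the sequence $\bar M_j$ is summable and bounded by $60$, and
\[
\bar M_j(n)\le\gamma_j2^{j-1}y_n(x_j)\qquad(n\ge1).
\]
In particular, $H_j\le61(\delta+h^{(j)})$.
\end{propos}
\begin{pf}
Since $\sum_n2^nf_n<4$, we have $(f^{*m})_n\le4^m2^{-n}$. Thus (\ref{chain}) gives $M_0(n)\le2^{-n-1}$, and $\bar M_1(n)\le2^{-n}$. This proves the case $j=1$.

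Assume the result for $j$. If $b_j=0$, then $M_j=\bar M_j$, and (\ref{double}) gives the result for $j+1$. Suppose that $b_j>0$, and write $h=h^{(j)}$. By (\ref{half}) and $h_1\ge1/2$, each term of $\delta+h$ is at least half the preceding one. Hence $f*(\delta+h)\le4(\delta+h)$. Put $t=28\cdot4\cdot61\,a_j$. Our choice of $\eps$ ensures that $488t\le b_j/4\le1/2$. Using (\ref{chain}) and $\binom{m+1}k\le2^{m+1}$, we get
\begin{align*}
M_j-\bar M_j&\le61\sum_{m\ge1}t^m(\delta+h)^{*(m+1)}
\le244\sum_{k\ge0}(2t)^{\max\{1,k-1\}}h^{*k}\\
&\le\frac{b_j}4(\delta+h)+\sum_{k\ge2}(b_j/4)^{k-1}h^{*k}.
\end{align*}
As $b_j\|h\|\le2$, the last sequence is summable and bounded by $2$. So $M_j$ is summable and $M_j\le62$. For $n\ge1$, Proposition \ref{band} also gives
\begin{align*}
M_j(n)&\le(\gamma_j+b_j)2^{j-1}y_n(x_j)+2^{j-1}\bigl(y_n(x_{j+1})-y_n(x_j)\bigr)\\
&\le\gamma_{j+1}2^{j-1}y_n(x_{j+1}).
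\end{align*}
The two bounds in (\ref{double}) complete the induction.
\end{pf}

\paragraph{Sub-criticality:}
Let $E_j$ be the event that an infinite path starts with a rectangle meeting $B_0^j\times S_0$. Fix $j\ge1$. Consider this box together with all $j$-boxes to which paths of levels $<j$ lead from it. The mean number of these boxes is at most $\|H_j\|<\infty$, and each meets finitely many rectangles. So on $E_j$ the infinite path almost surely contains a rectangle of level $\ge j$, and the first such rectangle meets one of these boxes.

The rectangles of level $i\ge j$ are independent of the collection of boxes. The mean number of them meeting a given $j$-box is at most $4a_i=8\eps b_i$. If $x_j<1$, Propositions \ref{band} and \ref{dom} give
\[
\P(E_j)\le122\,\|h^{(j)}\|\cdot8\eps\sum_{i\ge j}b_i\le1952\,\eps<1/2 .
\]
If $x_j=1$, then $\P(E_j)=0$. The events $E_j$ increase, so their union has probability at most $1/2$.

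If percolation had positive probability, stationarity would give $\P(E_0)>0$. Ergodicity under the unit horizontal shift would then give the union probability one. We have proved the following.

\begin{thm}\label{lower}
If $\rho_1<\infty$ and $\mu$ is admissible, then almost surely there is no backward oriented percolation at rate $10^{-8}\mu$.
\end{thm}

\section{Embedding a hierarchical process. Upper bound.}\label{sec:up}

Throughout this section we assume that almost surely there is no percolation at a rate $\lambda>0$. We show that a universal multiple of $\lambda$ is admissible. Levels will be defined afresh.

\subsection{A lattice model}

Define $\sigma$ by $e^{-2\sigma}=3/4$, and put $t_n=2n\sigma$. Divide the rectangles into two classes by independent fair coins. A \emph{carrier of step $n$} in a cell is a first class rectangle with left end in that cell, born in $(t_n-\sigma,t_n)$ and alive at $t_{n+1}$. Choose the unit of length so that a cell has a carrier of step $n$ with probability $3/4$. In these units $\lambda$ is a universal constant $\lambda_0$.

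A \emph{link of step $n$} is a second class rectangle born in $(t_{n-1},t_n-\sigma)$ and alive at $t_n$. We identify it with its basis. The links of different steps form independent Poisson processes of intervals, with length distribution $\pi$ and a universal rate $\kappa_0$.

The lattice model consists of these links and of independent sites $(i,n)$, $i\in\Z$, $n\ge1$, each open with probability $3/4$. A \emph{crossing} of the steps $m,\dots,n$ is a sequence of cells $i_m,\dots,i_n$ with two properties. Every $(i_k,k)$ is open. For $m\le k<n$, either $i_k=i_{k+1}$ or some link of step $k$ contains both cells.

\begin{propos}\label{lattice}
Almost surely there is no infinite crossing.
\end{propos}
\begin{pf}
Let $\eta_n$ be the set of final cells of crossings of $1,\dots,n$. To obtain $\eta_{n+1}$, one adds to $\eta_n$ the cells that share a link of step $n$ with one of its cells, and then keeps each cell with probability $3/4$.

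We construct a copy $(\zeta_n)$ of this chain from the free process. Each cell of $\zeta_n$ will have a designated carrier, born before $t_{n-1}$ and alive at $t_n$. Let $\zeta_1$ consist of the cells with a carrier of step $0$. A cell of $\zeta_n$ stays in $\zeta_{n+1}$ if its designated carrier is alive at $t_{n+1}$. A cell outside $\zeta_n$ enters $\zeta_{n+1}$ if it shares a link of step $n$ with a cell of $\zeta_n$ and has a carrier of step $n$. For each entering cell, including those of $\zeta_1$, designate the first-born eligible carrier. By lack of memory, $(\zeta_n)$ and $(\eta_n)$ have the same law.

When a cell enters through a link, the new carrier, the link and the old carrier form a path. So every designated carrier starts a path that reaches a rectangle born before time $0$.

Reversing the steps shows that $\P(0\in\eta_n)$ is the probability that a crossing of $1,\dots,n$ starts in cell $0$. If infinite crossings had positive probability, this would be bounded below. After a shift of time by $t_n$, paths starting on $[0,1]\times\{0\}$ would reach births before $-t_n$ with probability bounded below. These events decrease in $n$, and their intersection implies percolation, a contradiction.
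\end{pf}

\subsection{The hierarchical process}

We use the fact that independent oriented site percolation, with edges from $(i,k)$ to $(i\pm1,k+1)$, has a critical probability $p_c<1$; see Durrett (1984). Fix an integer $L\ge1$ with $4^{-L}+e^{-L}<1-p_c$. A link has \emph{level} $j\ge1$ if its length is in $(L2^{j+2},L2^{j+3}]$. Put
\[
\xi_j=\pi((0,L2^{j+2}]),\qquad\kappa=\kappa_0/96,\qquad
\alpha_j=\kappa2^j(\xi_{j+1}-\xi_j).
\]
Retain each level $j$ link with probability $1/96$, and shrink it to the $j$-block that follows the one containing its left end. Call the result a \emph{dyadic link}. At each step, the $j$-blocks carry independent Poisson numbers of level $j$ dyadic links, with mean $\alpha_j$.

Let $p_n^j$ be the probability that a given $j$-block contains a crossing of $1,\dots,n$ using only dyadic links of levels $\le j$. Thus $p_n^0=(3/4)^n$. These probabilities increase with $j$ and decrease with $n$. By independence, $p^j_{k+l}\le p^j_kp^j_l$. As $p^j_1<1$, they decay exponentially in $n$. For $j\ge1$ define
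\[
T_j=\max\{n:p_n^{j-1}\ge1/2\},\qquad\text{so that}\qquad2=T_1\le T_2\le\cdots .
\]

\begin{propos}\label{block}
We have $\alpha_jT_j\le1/32$ for all $j\ge1$, and $\sum_{j:T_j\ge T}\alpha_j\le16/T$ for all $T>0$.
\end{propos}
\begin{pf}
Fix $j$ and put $m=\lfloor T_j/2\rfloor\ge T_j/3$. Define
\[
I_k=\{km+1,\dots,(k+1)m\},\qquad W_i=[iL2^j,(i+1)L2^j).
\]
For $k\ge0$ and $i+k$ even, call $(i,k)$ \emph{good} if both of the following hold:
\begin{itemize}
\item $W_i$ contains a crossing of $I_k\cup I_{k+1}$ using dyadic links of levels $<j$;
\item some original level $j$ link, of a step in $I_k$, has its left end in $W_{i-2}$.
\end{itemize}
The latter link contains $W_{i-1}\cup W_i\cup W_{i+1}$. So if $(i,k)$ and $(i\pm1,k+1)$ are good, the link of the second pair allows us to pass from the first crossing to the second. Different pairs are good independently, each with probability at least $1-4^{-L}-e^{-96L\alpha_jm}$. By Proposition \ref{lattice} and the choice of $L$, we must have $96\alpha_jm<1$. This proves the first assertion.

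Now let $T\ge2$ be an integer, and let $j\le j'$ satisfy $T\le T_j\le T_{j'}<2T$. Put $\alpha=\sum_{j+3\le i<j'}\alpha_i$, and suppose that $\alpha>0$. Define the $I_k$ with $m=\lfloor T/2\rfloor$, and fix a $(j+2)$-block $B$. It contains eight $(j-1)$-blocks. Hence it contains a crossing of $I_k\cup I_{k+1}$, using dyadic links of levels $<j$, with probability at least $1-2^{-8}$.

Suppose that this occurs for $k=0,\dots,4$. Suppose also that each of $I_1,\dots,I_4$ has a step at which $B$ is covered by a dyadic link with level in $[j+3,j')$. Then the $(j'-1)$-block containing $B$ has a crossing of $6m\ge2T>T_{j'}$ steps, an event of probability less than $1/2$. Therefore
\[
5\cdot2^{-8}+4e^{-\alpha T/3}>1/2,
\]
which gives $\alpha<7/T$. At most four levels of $[j,j']$ were omitted from $\alpha$, and each contributes at most $1/(32T)$. So the levels with $T\le T_i<2T$ contribute at most $8/T$ in all. Sum this bound over $T,2T,4T,\dots$. For real $T>0$, apply the result to $\max\{2,\lceil T\rceil\}$.
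\end{pf}

We now insert the links gradually. For $x\in[\xi_j,\xi_{j+1}]$, define $p_n=p_n(x)$ like $p_n^j$, but with $\alpha_j$ replaced by $\alpha=\kappa2^j(x-\xi_j)$. When $\alpha=0$ the two halves of the block are independent, so $p$ equals
\[
\bar p=\phi(p^{j-1}),\qquad\text{where }\phi(a)=1-(1-a)^2 .
\]
In general, condition on the set of steps in $\{1,\dots,n-1\}$ at which the block carries a level $j$ dyadic link. These steps cut $1,\dots,n$ into segments, and there is a crossing if and only if each segment is crossed. Hence
\[
p_n=e^{-\alpha(n-1)}r_n,\qquad r=\cR_\beta\bar p,\qquad\beta=e^\alpha-1 .
\]
By (\ref{ren}) and submultiplicativity,
\begin{equation}\label{russo}
\frac{\partial p_n}{\partial\alpha}=(p*p)_n-(n-1)p_n\ge0 .
\end{equation}
This resembles (\ref{rec}), apart from the negative term. For large $n$, that term can be absorbed.

\begin{propos}\label{gain}
If $n\ge32T_j$, then $np_n\le\frac{18}{19}(p*p)_n$.
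\end{propos}
\begin{pf}
Write $T=T_j$. For $0<a,b\le1$,
\[
\frac{\phi(a)\phi(b)}{\phi(ab)}=1+\frac{2(1-a)(1-b)}{2-ab}\ge1+(1-a)(1-b).
\]
Since $p^{j-1}$ is submultiplicative, it follows that $\bar p_k\bar p_l\ge\bar p_{k+l}$ for all $k,l\ge1$, and that $\bar p_k\bar p_l\ge\frac54\bar p_{k+l}$ if $k,l>T$. Thus
\[
(\bar p*\bar p)_n\ge\Bigl(n-1+\frac{n-1-2T}4\Bigr)\bar p_n
\ge\Bigl(\frac54n-2T\Bigr)\bar p_n .
\]
Let $(Dh)_n=nh_n$ and $w=\delta+\beta r$. Then $r=w*\bar p$. Since $D$ obeys the product rule for convolution, $Dr=w*w*D\bar p$. Convolving the last inequality with $w*w$ gives
\[
r*r\ge\tfrac54Dr-2T(r+\beta\,r*r).
\]
By Proposition \ref{block}, $2T\beta\le4T\alpha\le1/8$. For $n\ge32T$ we conclude that $\frac98(r*r)_n\ge\frac{19}{16}nr_n$. Finally, $(p*p)_n=e^{-\alpha(n-2)}(r*r)_n$.
\end{pf}

\paragraph{Admissibility:}
Put $z_n(x)=-2^{-j}\log(1-p_n(x))$ on $[\xi_j,\xi_{j+1}]$. Because $1-\bar p=(1-p^{j-1})^2$, these definitions agree at the endpoints. Hence $z_n$ is continuous on $[\xi_1,1)$. Moreover $z_n(\xi_1)\ge(3/4)^n$, the sequence $z(x)$ is summable for each $x$, and
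\[
\tfrac12(1\wedge2^jz_n)\le p_n\le2^jz_n .
\]
On $(\xi_j,\xi_{j+1})$, equation (\ref{russo}) and Proposition \ref{gain} give
\[
z_n'\ge\kappa\bigl[(p*p)_n-(n-1)p_n\bigr]
\ge\frac\kappa{19}(p*p)_n-\kappa2^jn\,\mathbf 1\{n<32T_j\}\,z_n .
\]
The integral of the coefficient of $z_n$, over all the levels together, is
\[
n\sum_{j:T_j>n/32}\alpha_j\le512
\]
by Proposition \ref{block}. So the negative term costs a single constant factor. Precisely, put $\theta=e^{-512}\min\{1,\kappa/76\}$ and $Z=z/\theta$. An integrating factor yields
\[
Z_n(x)\ge(3/4)^n+\int_{\xi_1}^x
\Bigl(\bigl(1\wedge\theta2^{j(s)}Z(s)\bigr)^{*2}\Bigr)_n\,ds,
\]
where $j(s)=j$ on $(\xi_j,\xi_{j+1}]$.

Take $\mu=\theta/(8L)$. On $(0,\xi_1)$ we have $V\le\theta\le1/2$, so (\ref{lin}) gives $y_n(\xi_1)\le(3/4)^n$. For $s>\xi_1$ we have $V(s)\le\theta2^{j(s)}$. By comparison, $y\le Z$ on $[\xi_1,1)$. Hence $\mu$ is admissible, and $\mu/\lambda=\theta/(8L\lambda_0)$ is a universal constant. Together with Theorem \ref{lower}, this proves our main result.

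\begin{thm}\label{main}
There are universal constants $0<c_1<c_2<\infty$ such that $c_1\ls\le\lambda_c\le c_2\ls$ for every distribution $\pi$ on $(0,\infty)$ with finite mean.
\end{thm}

\section{The best bound in terms of two moments}

We now assume that $\rho_2<\infty$. Recall that $K=\rho_2/\rho_1^2=2^{\nu^2/2}$. In this section logarithms are to base $2$.

\subsection{A distribution with a small critical value}

In the following example, the calls of each length almost double the duration of the paths formed by shorter calls.

\begin{propos}\label{example}
If $\nu\ge6$, there is a finitely supported $\pi$ with moments $\rho_1,\rho_2$ and with $\ls\rho_1\le16\nu2^{-\nu}$.
\end{propos}
\begin{pf}
Let $N=\lfloor\nu\rfloor-3\ge3$. Put $v_0=2^{2N}$ and $v_{i+1}=2^{N-i-1}v_i$ for $0\le i<N$. Choose $0<s_0<\dots<s_{N+1}=1$ with $s_{i+1}-s_i=2^{-N}/v_i$. Let $U=v_i$ on $(s_i,s_{i+1}]$, and let $U=2^{-N}$ on $(0,s_0]$. The mean lies between $(N+1)2^{-N}$ and $(N+2)2^{-N}$. The ratio of the second moment to the squared mean is at most
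\[
2^Nv_N=2^{(N^2+5N)/2}<K .
\]

Take $\mu=1$ and $n_i=2^i(2N-i)$. We claim that, for $0\le i\le N$,
\[
v_iy_n(s_i)\ge1\qquad(1\le n\le n_i).
\]
For $i=0$ this follows from $y_n\ge2^{-n}$. Assume it for some $i<N$. By monotonicity, it remains to treat $n_i<n\le n_{i+1}=2n_i-2^{i+1}$. For such $n$, at least $2^{i+1}$ indices $k$ satisfy both $k\le n_i$ and $n-k\le n_i$. Each has $g_kg_{n-k}=1$ on $(s_i,s_{i+1})$. Hence
\[
y_n(s_{i+1})\ge2^{i+1-N}/v_i=1/v_{i+1},
\]
which proves the claim.

For $x>s_N$ we thus have $\|g(x)\|\ge N2^N$, while $\int_x^1V\to2^{-N}$ as $x\downarrow s_N$. Since $N>2$, Proposition \ref{blow} shows that $\mu=1$ is not admissible. So $\ls\le1$.

To match the moments, move a mass $t/\ell^2$ from $v_N$ to a very large length $\ell$, where $0\le t\le2K$. This cannot increase $\ls$, and the mean stays below $(N+3)2^{-N}<1$. The second moment increases by $t(1-v_N^2/\ell^2)$. By continuity, some $t$ makes the ratio exactly $K$. Finally rescale the lengths to obtain the mean $\rho_1$, and note that $(N+3)2^{-N}\le16\nu2^{-\nu}$.
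\end{pf}

\subsection{A matching bound for all distributions}

\begin{propos}\label{super}
There is a universal $c>0$ such that $\ls\rho_1\ge c(1+\nu)2^{-\nu}$ for every $\pi$ with $\rho_2<\infty$.
\end{propos}
\begin{pf}
By (\ref{lin}), we may assume that $\nu$ exceeds any given universal constant. Let $N\ge8$ be an integer, to be chosen below. Put $\eta=2^{-7}$, $a=\eta2^{-N}$ and $\mu=a/\rho_1$. Regard $V$ as a random variable on $(0,1)$, so that $\E V=a$ and $\E V^2=a^2K$. By comparison, it suffices to find a summable sequence $Q(n)$ such that, with $G_k=1\wedge VQ(k)$,
\begin{equation}\label{goal}
2^{-n}\le Q(n)/2,\qquad
\Sigma_n:=2\sum_{1\le k\le n/2}\E[G_kG_{n-k}]\le Q(n)/2\qquad(n\ge1).
\end{equation}

\emph{Construction of $Q$.} Put $\bar r=N+2\log N$ and $Q(1)=2\bar r^{\bar r}$. Extend $Q$ to $[1,\infty)$ by
\[
Q(t)=Q(2^i)(t/2^i)^{-r_i},\qquad2^i\le t\le2^{i+1}.
\]
For $i\ge N$ take $r_i=2$. For $0\le i<N$ put $d_i=N-i$, and define successively
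\begin{gather*}
A_i=\bigl\{|\log(VQ(2^i))|\le7d_i\bigr\},\qquad
q_i=\max\bigl\{1/N,\ \E[V;A_i]/a\bigr\},\\
r_i=d_i+\min\{d_i/2,\ \log(d_i/q_i)\}.
\end{gather*}
Since $1/N\le q_i\le1$, all the exponents are at most $\bar r$, and
\begin{equation}\label{slopes}
d_i\le r_i\le\tfrac32d_i,\qquad q_i2^{r_i}\le d_i2^{d_i}\qquad(i<N).
\end{equation}
The sequence $Q(n)$ is summable. Also $Q(n)\ge2(\bar r/n)^{\bar r}\ge2^{1-n}$, which is the first part of (\ref{goal}).

\emph{Choice of $N$.} If $A_i$ and $A_{i'}$ both occur and $i<i'$, then
\[
(i'-i)d_i/2\le r_i+\dots+r_{i'-1}\le14d_i .
\]
So at most $29$ of these events occur together, and $\sum_iq_i\le30$. Jensen's inequality gives $\sum_i\log(1/q_i)\ge N\log(N/30)$. The entry $d_i/2$ in the definition of $r_i$ matters only if $d_i\le4\log N$, and it then costs at most $2\log N$. Therefore
\begin{align*}
-\log Q(2^N)&\ge\frac{N^2}2+\log N!+N\log\frac N{30}-8(\log N)^2-\log Q(1)\\
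&\ge\frac{N^2}2+N\log N-c_0N
\end{align*}
for a universal positive integer $c_0$. Take $N=\lceil\nu-\log\nu\rceil+c_0+2$. For large $\nu$ we have $\nu\le N+\log N-c_0-1$, and the last bound is at least $\nu^2/2$. Thus
\begin{equation}\label{end}
KQ(2^N)\le1 .
\end{equation}
Moreover, $\mu\rho_1=\eta2^{-N}$ is at least a universal multiple of $\nu2^{-\nu}$. It remains to bound $\Sigma_n$.

\emph{Small and large $n$.} If $n\le N/2$, then $\Sigma_n\le n\le2^N\le Q(n)/2$. If $n\ge2^{N-1}$, the exponents on $[n/2,n]$ are at most $3$, so $Q(n/2)\le8Q(n)$. Using $\sum_{k>2^N}Q(k)\le2^NQ(2^N)$ and (\ref{end}), we find
\begin{align*}
\Sigma_n&\le2Q(n/2)\,\E\Bigl[V\sum_kG_k\Bigr]\\
&\le16Q(n)\bigl(a2^N+a^2K2^NQ(2^N)\bigr)\le32\eta\,Q(n).
\end{align*}

\emph{Intermediate $n$.} In the remaining case, $n>N/2$ and $2^i\le n<2^{i+1}$ with $2\le i\le N-2$. Put $d=d_i\ge2$, so that $an\le2\eta2^{-d}$. Let $l\in\{i-1,i\}$ be an index with the larger exponent $r_l$. Then $d\le d_l\le d+1$, and the exponents on $[n/2,n]$ lie between $d$ and $r_l$. We divide $\Sigma_n$ into four parts, and use (\ref{slopes}) throughout.

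\begin{itemize}
\item The terms with $k\le n/4$ contribute at most
\[
\tfrac12an\,Q(3n/4)\le\eta2^{-d}(4/3)^{3(d+1)/2}Q(n)\le2\eta\,Q(n).
\]

\item For $k>n/4$, the event $V>1/Q(n)$ contributes at most $anQ(n)\le\eta Q(n)$, by Markov's inequality.

\item For $k>n/4$ we have
\[
Q(k)\le Q(2^{i-2})\le2^{3d+9/2}Q(2^i)\le2^{6d_l}Q(2^l).
\]
So $G_k\le2^{-d_l}$ on the event $VQ(2^l)<2^{-7d_l}$. This event contributes at most
\[
an2^{-d_l}Q(n/2)\le2\eta\,2^{d_l/2-d}Q(n)\le2\eta\,Q(n).
\]

\item Outside these two events $A_l$ occurs, because $Q(2^l)/Q(n)\le2^{2r_l}\le2^{3d_l}$. Since $2\le d<2n$,
\[
\sum_{n/2\le m\le n}Q(m)\le\Bigl(1+\frac n{2(d-1)}\Bigr)Q(n/2)
\le\frac{3n}d\,2^{r_l}Q(n).
\]
The last contribution is therefore at most
\[
2aq_l\,\frac{3n}d\,2^{r_l}Q(n)\le12\eta\,\frac{d_l}d\,2^{d_l-d}Q(n)\le36\eta\,Q(n).
\]
\end{itemize}
In total $\Sigma_n\le41\eta Q(n)\le Q(n)/2$, which proves (\ref{goal}).
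\end{pf}

We combine Theorem \ref{main} with Propositions \ref{blow}, \ref{example} and \ref{super}. When $\nu<6$, any finitely supported distribution with the given moments serves as the example, because $\ls\rho_1\le3$.

\begin{thm}\label{two}
There are positive universal constants $c_3,c_4,c_5$ with the following properties.
\begin{enumerate}
\item If $\rho_1<\infty$, then $\lambda_c\le c_4/\rho_1$.
\item If $\rho_2<\infty$, then $\lambda_c\ge c_3(1+\nu)2^{-\nu}/\rho_1$.
\item Whenever $\rho_1>0$ and $\rho_1^2\le\rho_2<\infty$, some finitely supported $\pi$ with these moments has $\lambda_c\le c_5(1+\nu)2^{-\nu}/\rho_1$.
\end{enumerate}
\end{thm}

\section{Conclusion}

The recursion (\ref{rec}) gives the range of the clan of ancestors method, up to universal factors, for every length distribution with finite mean. When $\rho_2<\infty$, Theorem \ref{two} implies
\[
\lambda_c/\lambda_c^*\ge c_3(1+\nu)\,2^{\nu^2/4-\nu},
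\]
which tends to infinity with $K$. The ratio $2.82$ seen in the simulations of Garcia and Mari\'c (2005) therefore fails for every distribution with sufficiently large $\rho_2/\rho_1^2$.

A longer memory in their branching process would not reveal this. Suppose that a rectangle is discarded, with its offspring, only if it meets an earlier rectangle of its own branch other than its parent. Then every branch in which each rectangle dies before its grandparent is born is kept. Under the normalized mean measure of the branches, the age and the residual life of each rectangle at the birth of its parent are independent exponentials of mean one. These branches thus account for a fraction $2^{-(n-1)}$ of the mean size of generation $n$. That size has order $(\lambda/\lambda_c^*)^n$, since $u+\sqrt{\rho_2}$ is an eigenfunction of the offspring kernel $\lambda(u+v)\pi(dv)$ with eigenvalue $\lambda/\lambda_c^*$. So the mean number of rectangles kept is infinite for $\lambda>2\lambda_c^*$, however many generations are remembered.

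Our upper bounds concern the clan of ancestors. They do not imply that the loss network has several invariant measures, and they do not restrict other simulation schemes.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Athreya, S.~R. and Swart, J.~M. (2010). Survival of contact processes on the hierarchical group. \emph{Probab. Theory Related Fields} \textbf{147}, 529--563.
\item Durrett, R. (1984). Oriented percolation in two dimensions. \emph{Ann. Probab.} \textbf{12}, 999--1040.
\item Dyson, F.~J. (1969). Existence of a phase-transition in a one-dimensional Ising ferromagnet. \emph{Comm. Math. Phys.} \textbf{12}, 91--107.
\item Ferrari, P.~A., Fern\'andez, R. and Garcia, N.~L. (2002). Perfect simulation for interacting point processes, loss networks and Ising models. \emph{Stochastic Process. Appl.} \textbf{102}, 63--88.
\item Ferrari, P.~A. and Garcia, N.~L. (1998). One-dimensional loss networks and conditioned $M/G/\infty$ queues. \emph{J. Appl. Probab.} \textbf{35}, 963--975.
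\item Fontes, L.~R., Mountford, T.~S., Ungaretti, D. and Vares, M.~E. (2021). Renewal contact processes: phase transition and survival. arXiv:2101.06207.
\item Garcia, N.~L. and Mari\'c, N. (2005). Improved bounds for perfect simulation of a continuous one-dimensional loss network. arXiv:math/0504254.
\item Gou\'er\'e, J.-B. (2008). Subcritical regimes in the Poisson Boolean model of continuum percolation. \emph{Ann. Probab.} \textbf{36}, 1209--1220.
\item Kelly, F.~P. (1991). Loss networks. \emph{Ann. Appl. Probab.} \textbf{1}, 319--378.
\item Penrose, M.~D. (1996). The threshold contact process: a continuum limit. \emph{Probab. Theory Related Fields} \textbf{104}, 77--95.
\end{list}

\end{document}
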